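# Each Fairness Constraint Doubles the Worst-Case Instability of Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Vishnoi proposed to stabilize fair classification by adding a regularization term. Their guarantee concerns the loss, and it passes to the predicted labels only if few scores lie near the decision threshold. We ask how likely a label is to change, for an arbitrary distribution, when one of $N$ training samples is replaced, and how this depends on the number $m$ of sensitive attributes.

We consider kernel logistic regression and least squares under covariance constraints, with the threshold fixed at random in an interval of length $N^{-\Theta(\log N)}$. For fixed regularization and a fixed small fairness tolerance, the worst-case probability is $\tilde\Theta(\min\{1,2^m/\sqrt N\})$. The upper bound assumes nothing about margins or dimension. The lower bound also holds at threshold zero, so about $\frac12\log_2N$ attributes suffice to destroy prediction stability. Finally, replacing the constraints by a logarithmic barrier keeps them satisfied and removes the factor $2^m$, at a cost of $\tilde O(m/\sqrt N)$ in the objective.

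## 1 Introduction

Fair classifiers can behave quite differently on different training sets, as Friedler et al. [6] observed. In response, Huang and Vishnoi [9] added a squared norm to the objective of a fairness-constrained program and analyzed its uniform stability [3].

A person affected by a classifier sees only the label. Accordingly, [9] also define *prediction stability*: the probability that a label changes when one training sample is replaced. Their Lemma 2.3 bounds it by the probability that the score is close to zero. That probability can equal one, and the lemma does not reveal the effect of the fairness constraints.

Applications often protect several attributes at once, with one constraint for each. This raises the following question.

> Without a margin assumption, how stable are the labels of a regularized fair classifier, and what does each additional sensitive attribute cost?

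### 1.1 Our contributions

We study the program of [9] with the covariance constraints of Zafar et al. [21]. The constraints are computed on the training set, so they move when a sample is replaced. In this summary, the regularization parameter and the fairness tolerance are constants.

- **Upper bound.** If the threshold is drawn once from $[-\varepsilon,\varepsilon]$, a label changes with probability $O((m+1)^22^m\log(N/\varepsilon)/\sqrt N)$, for every distribution (Theorem 3.1).
- **Lower bound.** For one distribution in dimension $O(\log N)$, the probability is $\Omega(\min\{1,2^m/\sqrt N\})$ for all $0\le\varepsilon\le N^{-C\log N}$ (Theorem 3.2).
- **A remedy.** The corresponding barrier program has no factor $2^m$ (Theorem 3.5).
- **The threshold.** Theorem 3.1 also covers constraints fixed in advance. In that generality it has no analogue at $\varepsilon=0$, even for $m=1$ (Theorem 3.6).

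For the upper bound, we approximate the label by a function of about $m2^m$ low-degree polynomial threshold functions of the training set. For the lower bound, we make each attribute fold the sampling noise once.

### 1.2 Other related work

Devroye and Wagner [4] proved distribution-free label stability for potential function rules, whose scores are sums of independent terms. For general learners, Soloff, Barber and Willett [18] combine bagging with set-valued prediction at tolerance $\varepsilon$, and obtain instability $O(1/(N\varepsilon^2))$. A bound $\Delta$ on the movement of scores gives $\Delta/(2\varepsilon)$ for a random threshold. Both bounds are polynomial in $1/\varepsilon$, while ours is logarithmic. Arbitrary or non-monotone decisions of fair classifiers are studied in [11, 13, 15].

Our upper bound uses the asymptotic Gotsman–Linial conjecture [8], recently proved in [17] after work of Kane [10]. A gapped form of average sensitivity is applied to sigmoid circuits in [12]. Truncating a series in a complex parameter follows Barvinok [2], and our local norms come from the theory of self-concordance [1, 16].

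Exponentially long solution paths are known for SVMs [7] and the Lasso [14]. Our folding gadget combines the iterated tent map [19] with geometrically decaying layer weights [20]. The additional work is to realize it with noisy empirical covariances at one common tolerance, so that the path is traversed by resampling.

## 2 Our Model

### 2.1 Preliminaries

A training set $S$ consists of $N\ge2$ independent samples $s_i=(x_i,z_i,y_i)$ from a distribution on $\mathcal X\times\{0,1\}^m\times\{-1,1\}$. Classifiers are elements $w$ of a reproducing kernel Hilbert space $\mathcal F$ whose feature map satisfies $\|\phi(x)\|\le1$. The *score* of $x$ is $\langle w,\phi(x)\rangle$.

The loss is logistic, $\ell(t)=\ln(1+e^{-t})$, or squared, $\ell(t)=(1-t)^2$. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Stability measure

**Definition 2.1 (Prediction stability at resolution $\varepsilon$).** Let $S^i$ be $S$ with its $i$-th sample redrawn, let $X$ be a fresh input, and let $\theta$ be uniform on $[-\varepsilon,\varepsilon]$ and independent of the data. For an algorithm $S\mapsto w_S$, define
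$$\beta_N(\varepsilon)=\Pr\Big[\,\mathrm I[\langle w_S,\phi(X)\rangle\ge\theta]\ne\mathrm I[\langle w_{S^i},\phi(X)\rangle\ge\theta]\,\Big].$$

Our algorithms are symmetric in the samples, so $i$ is immaterial. The case $\varepsilon=0$ is Definition 2.2 of [9]. Subtracting $\theta$ from all scores changes no covariance.

### 2.3 The stable and fair optimization problem

Let $\lambda,\tau\in(0,1]$, and let $\bar z_j$ be the sample mean of attribute $j$. Put
$$J_S(w)=\frac1N\sum_i\ell(y_i\langle w,\phi(x_i)\rangle)+\lambda\|w\|^2,\qquad a_j(S)=\frac1N\sum_i(z_{ij}-\bar z_j)\phi(x_i).$$
The program is
$$\min_{w\in\mathcal F}J_S(w)\quad\text{s.t.}\quad|\langle a_j(S),w\rangle|\le\tau\quad(j\in[m]).\tag{Stable-Fair}$$

Note that $\|a_j(S)\|\le1/2$. We call these constraints *empirical*. We also consider *external* constraints, in which the $a_j$ are fixed vectors of norm at most $1/2$, such as covariances measured on a separate audit set.

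## 3 Theoretical Results

### 3.1 Main theorems for Program (Stable-Fair)

**Theorem 3.1 (Upper bound).** For either loss, either kind of constraints, every distribution and every $\varepsilon\in(0,1]$, the minimizer of (Stable-Fair) satisfies
$$\beta_N(\varepsilon)\le C(m+1)^2\,2^m\log\frac N\varepsilon\left(\frac1{\sqrt N}+\frac{\sqrt{\log N}}{\tau^3\lambda^{3/2}N}\right).$$

**Theorem 3.2 (Lower bound).** There are absolute constants $\tau_0,C_0,N_0>0$ with the following property. For all $m\ge0$ and $N\ge N_0$, there is a finitely supported distribution with features in dimension $O(\log N)$ for which (Stable-Fair) with empirical constraints has
$$\beta_N(\varepsilon)\ge c\min\{1,\,2^m/\sqrt N\}.$$
This holds for both losses and all $\lambda\in[1/N,1]$, $\tau\in[1/N,\tau_0]$ and $\varepsilon\in[0,N^{-C_0\log N}]$.

**Corollary 3.3.** Fix $\lambda$ and $\tau\le\tau_0$, and let $\varepsilon=N^{-C_0\log N}$. With empirical constraints, the worst-case value of $\beta_N(\varepsilon)$ is $\min\{1,2^m/\sqrt N\}$ up to a factor $O(\log^4N)$. It tends to zero if $m\le\frac12\log_2N-5\log_2\log N$. It stays bounded away from zero if $m\ge\frac12\log_2N$.

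**Remark 3.4.** For constant $\tau\le\tau_0$, the bounds match up to logarithms whenever $\lambda\ge N^{-1/3}$. At the value $\lambda=\Theta(N^{-1/2})$ suggested in [9], the upper bound is $\tilde O(2^mN^{-1/4})$. The hard distribution does not depend on $\lambda$, so no choice of $\lambda\in[1/N,1]$ avoids it.

### 3.2 Better stability guarantee with a barrier

Consider the program
$$\min_w\ J_S(w)-\mu\sum_{j\in[m]}\ln\Big(1-\frac{\langle a_j(S),w\rangle^2}{\tau^2}\Big).\tag{Barrier}$$

**Theorem 3.5.** Let $m\ge1$ and $0<\mu\le\min\{\lambda,1/(2m)\}$. In the setting of Theorem 3.1, the minimizer of (Barrier) is feasible for (Stable-Fair) and is optimal for it up to $2m\mu$. It satisfies
$$\beta_N(\varepsilon)\le C\log\frac N\varepsilon\left(\frac1{\sqrt N}+\frac{\sqrt{\log N}}{\mu\tau\sqrt\lambda\,N}\right).$$

For constant $\lambda$ and $\tau$, the choice $\mu=\sqrt{(\log N)/N}$ gives $O(\log(N/\varepsilon)/\sqrt N)$. The proof is in Appendix A.

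### 3.3 The role of the threshold

**Theorem 3.6.** Fix $\lambda\le1/100$ and $\tau\le1/2$. For every large $N$, there are a distribution and one external constraint for which (Stable-Fair) with the squared loss has $\beta_N(0)\ge1/16$.

The proof is in Appendix B.

## 4 Proof of Theorem 3.1

### 4.1 Preparation

A *polynomial threshold function* (PTF) of degree $d$ is a function $\mathrm I[p(\xi)\ge0]$ on $\{-1,1\}^n$ with $\deg p\le d$.

**Fact 4.1 ([17]).** Flipping a random coordinate of a uniform input changes a degree-$d$ PTF with probability at most $8d/\sqrt n$.

Since [17] is a recent preprint, Appendix C includes a proof.

Fix $n\le N$. Draw two independent candidates $s_i^+,s_i^-$ for each of the first $n$ positions, and one sample for each other position. Condition on these samples and on $X$. We may then work in a finite-dimensional subspace.

A vector $\xi\in\{-1,1\}^n$ selects a training set, whose empirical measure is
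$$P_\xi=P_0+\frac1{2N}\sum_{i\le n}\xi_i(\delta_{s_i^+}-\delta_{s_i^-}).$$
Here $P_0$ gives each candidate half the weight of a sample. The formula defines $J_\xi$ and $a_j(\xi)$ for all complex $\xi$. We have $J_\xi=J_0+D_\xi$ with $D_\xi$ linear in $\xi$, and $a_j(\xi)$ has degree at most two. On complex vectors, $\langle\cdot,\cdot\rangle$ is bilinear and norms are Hermitian.

For real $t$ and complex $|u|\le1$, both losses satisfy
$$|\ell'(t+u)|\le4(1+|t|),\qquad|\ell'(t+u)-\ell'(t)-\ell''(t)u|\le\ell''(t)|u|^2.\tag1$$
For the logistic loss this follows from $|1+e^u|\ge1$ and $|(\log\ell'')'(u)|=|\tanh(u/2)|\le1$, which hold when $|\operatorname{Im}u|\le\pi/2$.

**Lemma 4.2.** Suppose $m\le N$, and let $w_0$ be a real vector, independent of $\xi$, with $\|w_0\|\le\lambda^{-1/2}$. Put $\alpha=C\sqrt{n\log N}/N$. With probability at least $1-1/N$, the vector $\xi$ is *good*, meaning that
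$$\|a_j(\zeta\xi)-a_j(0)\|\le\alpha,\qquad\|\nabla D_\xi(w_0+\Delta)\|\le\alpha/\sqrt\lambda$$
for all $j$, all complex $|\zeta|\le2$ and all complex $\|\Delta\|\le1/2$.

*Proof.* Each $a_j$ is formed from the means of $z_j\phi$, $z_j$ and $\phi$. Each mean differs from its value at $\xi=0$ by a Rademacher sum of $n$ vectors of norm at most $1/N$. Such a sum has expected norm at most $\sqrt n/N$. McDiarmid's inequality and a union bound give the first claim.

For a candidate with $\psi=y\phi(x)$, expand $\ell'$ around $\langle w_0,\psi\rangle$. By (1), the coefficients $c_k$ have size at most $8/\sqrt\lambda$. Define the tensors
$$T_k(\xi)=\frac1{2N}\sum_i\xi_i\big(c_{ik}^+(\psi_i^+)^{\otimes(k+1)}-c_{ik}^-(\psi_i^-)^{\otimes(k+1)}\big).$$
For $\|\Delta\|\le1/2$, we have $\|\nabla D_\xi(w_0+\Delta)\|\le\sum_k2^{-k}\|T_k(\xi)\|$, in the Hilbert–Schmidt norm. The right side has mean at most $16\sqrt n/(N\sqrt\lambda)$ and bounded differences $32/(N\sqrt\lambda)$. McDiarmid's inequality gives the second claim. ∎

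Suppose that some $\hat f(\xi)$ is within $3\varepsilon/N$ of the score of $X$ for all good $\xi$. Suppose also that, for every $\theta$, the label $\mathrm I[\hat f\ge\theta]$ is a function of $L$ PTFs of degree $d$. This label differs from the true one with probability at most $3/N$. Moreover, a random edge of the cube has the unconditional law of $(S,S^i)$. Fact 4.1 therefore gives
$$\beta_N(\varepsilon)\le8Ld/\sqrt n+6/N.\tag2$$

To construct $\hat f$, fix a real matrix $H\succeq\nabla^2J_0(w_0)$. Write $\|\Delta\|_H=\|H^{1/2}\Delta\|$ and $\|g\|_*=\|H^{-1/2}g\|$, and let
$$R(\Delta)=\nabla J_0(w_0+\Delta)-\nabla J_0(w_0)-\nabla^2J_0(w_0)\Delta.$$
For good $\xi$ and $\|\Delta\|_H\le\sqrt\lambda/2$,
$$\|R(\Delta)\|_*\le\|\Delta\|_H^2/\sqrt\lambda,\qquad\|\nabla D_\xi(w_0+\Delta)\|_*\le\alpha/\lambda.\tag3$$
Indeed, (1) and Cauchy–Schwarz give
$$\|R(\Delta)\|_*^2\le\mathbb E_{P_0}\big[\ell''(\langle w_0,\psi\rangle)\,|\langle\Delta,\psi\rangle|^4\big]\le\|\Delta\|^2\|\Delta\|_H^2,$$
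and both bounds then follow from $H\succeq\lambda I$.

The next lemma is an elementary case of the Earle–Hamilton theorem [5].

**Lemma 4.3.** Let $\Psi(\zeta,\Delta)$ be holomorphic for $|\zeta|<2$ and $\|\Delta\|_H<\rho$. Suppose that it is real at real arguments and that $\|\Psi\|_H\le\rho/4$. Then $\Delta=\Psi(\zeta,\Delta)$ has a unique solution $\Delta(\zeta)=\sum_k\Delta_k\zeta^k$. The solution is real for real $\zeta$, and
$$\Big\|\Delta(1)-\sum_{k\le d}\Delta_k\Big\|_H\le\rho2^{-d}.$$

*Proof.* Every fixed point lies in the closed ball of radius $\rho/4$. By Cauchy's estimate, $\Psi(\zeta,\cdot)$ is $\frac13$-Lipschitz on this ball. Its iterates from $0$ converge uniformly in $\zeta$, so their limit is holomorphic. Cauchy's estimate also gives $\|\Delta_k\|_H\le\rho2^{-k}$. ∎

### 4.2 Approximating the label

Choose
$$n=\min\{N,\lfloor c\,\tau^6\lambda^3N^2/\log N\rfloor\}.$$
We may assume $n\ge1$ and $2^m\le\sqrt N$, since otherwise the theorem is trivial. Then $\alpha\le c_1\tau^3\lambda^{3/2}$, where the absolute constant $c_1$ is as small as we wish. Also, $1/\tau$ and $1/\lambda$ are polynomially bounded in $N$.

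Every objective $J$ below satisfies $J(w)\ge\lambda\|w\|^2$ and $J(0)\le1$, and $0$ is always feasible. Hence a constrained minimizer $w$ has $\|w\|\le\lambda^{-1/2}$. Its signed multipliers, defined by $\nabla J(w)=-\sum_j\nu_ja_j$ and complementary slackness, satisfy
$$\tau\|\nu\|_1=-\langle\nabla J(w),w\rangle\le J(0)-J(w)\le1.\tag4$$

**Step 1: make the constraints linearly independent.** Add $m$ coordinates that enter the regularizer but not the loss. Replace $a_j$ by $(a_j,\omega e_j)$, where $\omega=\tau\lambda^{3/2}(\varepsilon/N)^2$.

Let $w$ and $\tilde w$ be the old and new minimizers, and put $r=\omega/(\tau\sqrt\lambda)$. Dropping the new coordinates of $\tilde w$ and dividing by $1+r$ gives a feasible point of the old program. By convexity, $J(w)\le J(\tilde w)+r$. Since $w$ is feasible for the new program, strong convexity gives
$$\|w-\tilde w\|\le\sqrt{r/\lambda}=\varepsilon/N.$$

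From now on we use the new program and keep the notation $a_j$, so that $\|a_j\|\le1$. Let $w_\xi$ be its minimizer for $P_\xi$, and let $w_0$ be its minimizer for $P_0$. Put
$$H=\nabla^2J_0(w_0),\qquad g_0=\nabla J_0(w_0),\qquad\rho=\sqrt\lambda/16.$$

**Step 2: only one side of each constraint matters.** Let $\xi$ be good. Each of $w_0$ and $w_\xi$ violates the other's constraints by at most $\alpha/\sqrt\lambda$. By (4),
$$\langle g_0,w_\xi-w_0\rangle\ge-\frac\alpha{\tau\sqrt\lambda},\qquad\langle\nabla J_\xi(w_\xi),w_0-w_\xi\rangle\ge-\frac\alpha{\tau\sqrt\lambda}.$$
Add these inequalities and use the monotonicity of $\nabla J_\xi$. Every $\Delta$ on the segment from $0$ to $w_\xi-w_0$ then satisfies
$$\langle H\Delta+R(\Delta)+\nabla D_\xi(w_0+\Delta),\Delta\rangle\le2c_1\tau^2\lambda.$$
If $\|\Delta\|_H=\tau\rho/100$, then by (3) the left side is at least $\frac12(\tau\rho/100)^2$. This is impossible for small $c_1$. Therefore
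$$\|w_\xi-w_0\|_H\le\tau\rho/100.\tag5$$

It follows that $|\langle a_j(\xi),w_\xi\rangle-\langle a_j(0),w_0\rangle|<\tau$. Choose the sign of each $a_j$ so that $\langle a_j(0),w_0\rangle\ge0$. For good $\xi$, only the upper sides of the constraints can then be active. There are thus $2^m$ possible active sets.

**Step 3: expand the solution for each active set.** Fix $\sigma\subseteq[m]$. Let $A$ have rows $a_j(\xi)$ for $j\in\sigma$, and define
$$\Gamma=AH^{-1}A^\top,\qquad Q=H^{-1}-H^{-1}A^\top\Gamma^{-1}AH^{-1},$$
$$v=-Qg_0+H^{-1}A^\top\Gamma^{-1}(\tau\mathbf 1-Aw_0).$$
Step 1 gives $\Gamma\succeq(\omega^2/2)I$. The matrix $H^{1/2}QH^{1/2}$ is an orthogonal projection, so $\|Qg\|_H\le\|g\|_*$. The entries of $Q$ and $v$ are ratios of polynomials of degree $O(m)$ in $\xi$, with the common positive denominator $\det\Gamma$.

The minimizer of $J_\xi$ on $\{Aw=\tau\mathbf 1\}$ is characterized by $\nabla J_\xi(w)=-A^\top\nu$ and $Aw=\tau\mathbf 1$. Eliminating $\nu$ shows that $w_0+\Delta$ is this minimizer exactly when $\Delta=\Psi(1,\Delta)$, where
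$$\Psi(\zeta,\Delta)=\zeta v-Q\big(R(\Delta)+\zeta\nabla D_\xi(w_0+\Delta)\big).$$

For every $\xi$, the equation $\Delta=\Psi(\zeta,\Delta)$ determines a formal series $\sum_{k\ge1}\Delta_k\zeta^k$. Each $\Delta_k$ is a polynomial of degree at most $3k-1$ in $(\xi,v,Q)$. This holds for $\Delta_1=v-Q\nabla D_\xi(w_0)$, and it follows by induction for $k>1$:

- A term coming from $R$ contains $Q$ and at least two earlier coefficients, whose indices sum to $k$.
- A term coming from $D_\xi$ contains $Q$, a factor linear in $\xi$, and coefficients whose indices sum to $k-1$.

Likewise, the $k$-th coefficient of
$$g(\zeta)=g_0+H\Delta(\zeta)+R(\Delta(\zeta))+\zeta\nabla D_\xi(w_0+\Delta(\zeta))$$
has degree at most $3k$. Truncate $w_0+\Delta(\zeta)$ and $g(\zeta)$ at order $d$, and set $\zeta=1$. Call the results $\hat w_\sigma$ and $\hat g$, and put $\hat\nu=-\Gamma^{-1}AH^{-1}\hat g$. These are rational functions of $\xi$ of degree $O((m+1)d)$, with positive denominators.

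Now suppose that $\xi$ is good and $\|v\|_H\le\rho/32$. On the domain of Lemma 4.3, (3) gives
$$\|\Psi\|_H\le\rho/16+\rho/16+2\alpha/\lambda\le\rho/4.$$
So the lemma applies, and $\|g(\zeta)-g_0\|_*\le1$ for $|\zeta|<2$. The minimizer $w_\sigma$ on $\{Aw=\tau\mathbf 1\}$ and its multipliers $\nu$ therefore satisfy
$$\|\hat w_\sigma-w_\sigma\|\le2^{-d},\qquad\|\hat\nu-\nu\|\le2^{1-d}/\omega.$$
Choose $d=O(\log(N/\varepsilon))$ so that both errors are at most
$$\eta=\frac{\lambda\tau}{2(m+1)}\Big(\frac\varepsilon N\Big)^2.$$

**Step 4: select an active set.** Say that $\sigma$ is *accepted* if it passes the following $m+1$ tests:
$$\|v\|_H\le\rho/32,\qquad\langle a_j(\xi),\hat w_\sigma\rangle\le\tau+\eta\ \ (j\notin\sigma),\qquad\hat\nu_j\ge-\eta\ \ (j\in\sigma).$$

Let $\xi$ be good. Then the true active set is accepted. The first test follows from the fixed-point equation together with (3) and (5). The other tests follow from the optimality conditions.

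Conversely, let $\sigma$ be any accepted set. Then $\nu_j\ge-2\eta$ for $j\in\sigma$, and $\langle a_j(\xi),w_\sigma\rangle\le\tau+2\eta$ for all $j$. The multipliers of $w_\xi$ are nonnegative by Step 2 and satisfy (4). Consequently,
$$\langle\nabla J_\xi(w_\sigma),w_\sigma-w_\xi\rangle\le4m\eta,\qquad\langle\nabla J_\xi(w_\xi),w_\xi-w_\sigma\rangle\le2\eta/\tau.$$
Adding these and using strong convexity gives $\|w_\sigma-w_\xi\|\le\varepsilon/N$.

Define $\hat f=\langle\hat w_\sigma,\phi(X)\rangle$ for the first accepted $\sigma$, and $\hat f=0$ if there is none. For good $\xi$, this is within $3\varepsilon/N$ of the original score. After clearing denominators, $\mathrm I[\hat f\ge\theta]$ is a function of $(m+2)2^m$ PTFs of degree $O((m+1)d)$. Inequality (2) completes the proof. ∎

## 5 Proof of Theorem 3.2

### 5.1 A cone that folds its input

Let $T(t)=1-2|t|$. Its $k$-th iterate $T^k$ is $2^k$-Lipschitz and takes the values $\pm1$ alternately at $2^k+1$ equally spaced points of $[-1,1]$.

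Give $\mathbb R^{k+2}$ the coordinates $h,p_0,c_1,\dots,c_k$. Define linear functionals and a Euclidean norm by
$$p_j=h+2p_{j-1}-4c_j,\qquad\Delta_j=c_j-p_{j-1},\qquad\|v\|^2=h^2+p_0^2+\sum_{j=1}^k\delta^{2j}\Delta_j^2,$$
where $\delta=2^{-k-4}$. We identify functionals with vectors through this norm. The change of basis between $(h,p_0,c_1,\dots,c_k)$ and an orthonormal basis has entries at most $2^{O(k^2)}$ in both directions. Let $\mathcal C$ be the cone $\{c_1,\dots,c_k\ge0\}$.

**Lemma 5.1.** Let $|t|\le1$, and let
$$g=(1+b_{-1})h+(t+b_0)p_0+\sum_{j=1}^k\delta^{2j}b_jc_j,\qquad\sum_{j=-1}^k2^{k-j}|b_j|\le\frac1{100}.$$
Then the projection $v$ of $g$ onto $\mathcal C$ satisfies $|p_k(v)-T^k(t)|\le1/4$. Moreover, $v-g=\sum_j\delta^{2j}u_jc_j$ with $0\le u_j\le2$.

*Proof.* Evaluate all functionals at $v$. Put $E=\max_j|\Delta_j|$ and $r=2^{k+1}\delta^2E$. The functional $p_{l-1}$ involves only $h,p_0,c_1,\dots,c_{l-1}$, with coefficients of size at most $2^k$. Minimizing $\|v\|^2-2\langle g,v\rangle$ in each coordinate therefore gives
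$$|h-1|\le|b_{-1}|+r,\qquad|p_0-t|\le|b_0|+r,$$
$$c_j=(p_{j-1}+b_j+r_j)_+,\qquad u_j=(-p_{j-1}-b_j-r_j)_+,\qquad|r_j|\le r.$$
Hence $|p_j-T(p_{j-1})|\le|b_{-1}|+4|b_j|+5r$. By induction,
$$|p_j-T^j(t)|\le0.04+(6\cdot2^j-5)r.$$
Since $6\cdot2^kr\le E/20$, both $|\Delta_j|$ and $u_j$ are at most
$$|p_{j-1}|+|b_j|+r\le1.05+E/20.$$
Thus $E\le1.2$, and both claims follow. ∎

### 5.2 Realizing the cone by empirical constraints

If $m\le3$, take constant attributes, labels $+1$, and uniform features $\pm1\in\mathbb R$. The minimizer has the sign of the sum of the features, and it has size at least $1/(8N)$ when that sum is nonzero. This gives $\beta_N(\varepsilon)\ge c/\sqrt N$.

Now let $m\ge4$ and $k=\min\{m-3,\lfloor\log_2(c'\sqrt N)\rfloor\}$, for a small constant $c'$. Put
$$\pi_j=\frac{(3/4)^j}{200},\qquad M_j=\frac{10(4/3)^j}{\pi_j},\qquad\eta=N^{-C\log N},$$
with $C$ large. The features lie in $\operatorname{span}(e_A,e_B)\oplus\mathbb R^{k+2}$, where $e_A,e_B$ are orthonormal. Type $B$ has label $-1$, and all other types have label $+1$.

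| Type | Probability | Feature |
|---|---|---|
| $A$, $B$ | $1/8$ each | $e_A$, $e_B$ |
| $O_1$, $O_0$ | $3/8$, $1/8$ | $0$ |
| drivers $D_\pm$ | $1/16$ each | $\eta(h/\sqrt N\pm p_0)$ |
| $U_j$ ($j\in[k]$) | $\pi_j$ | $\phi_j:=-\eta M_j\delta^{2j}c_j/\sqrt N$ |
| $V_j$ ($j\in[k]$) | $\pi_j$ | $-\phi_j$ |
| probe | the rest, at least $0.09$ | $\eta^2p_k$ |

We call the types in the last four rows *small*. Attribute $z_0$ is the indicator of $A\cup O_1$. The attributes $z_+$, $z_-$ and $z_j$ are obtained by flipping $z_0$ on $O_0$, $O_1$ and $U_j$, respectively. Any remaining attributes are copies of $z_0$.

Write $q_\bullet$ for empirical frequencies, $q_D$ for the total frequency of drivers, and $\bar\phi$ for the mean feature. The covariance vectors are
$$\begin{aligned}a_0&=q_Ae_A-\bar z_0\bar\phi,&a_+&=a_0-q_{O_0}\bar\phi,\\a_j&=a_0+q_{U_j}(\phi_j-\bar\phi),&a_-&=a_0+q_{O_1}\bar\phi.\end{aligned}\tag6$$

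**Step 1: typical frequencies.** Condition on the first sample and its replacement both being drivers. With probability at least $1/2$, all of the following hold:

- $q_A,q_B,q_{O_0},q_{O_1},q_D$ are within $N^{-1/3}$ of the corresponding probabilities;
- $\pi_j/2\le q_{U_j}\le2\pi_j$ for all $j$;
- $\sum_j2^{k-j}M_j|q_{V_j}-q_{U_j}|\le1/2000$.

The first two follow from Chernoff bounds, since $N\pi_k\ge\sqrt N/200$. The third follows from Markov's inequality. Indeed, $\mathbb E|q_{V_j}-q_{U_j}|\le\sqrt{2\pi_j/N}$ and $(4/3)^{3/2}<2$, so the sum has mean $O(2^k/\sqrt N)=O(c')$.

These events do not involve the signs of the drivers. Assume that they hold, and fix everything in the training set except those signs. Let $n=Nq_D$, let $Y$ be the sum of the signs, and put $t=Y\sqrt N/n$. In Steps 2 and 3 we assume $|t|\le1$.

**Step 2: an auxiliary program.** Let $w=(w_A,w_B,v)$ minimize $J_S$ subject to
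$$\langle a_0,w\rangle=\tau,\qquad\langle\bar\phi,w\rangle=0,\qquad\langle\phi_j,w\rangle\le0\quad(j\in[k]).$$
The last constraints say that $v\in\mathcal C$. Comparison with the feasible point $(\tau/q_A,-\tau/q_B,0)$ gives $\|w\|\le\sqrt{2N}$. Hence all small types have scores of size at most $\eta N^{O(\log N)}\le\tau$. The two equality constraints then give $|w_A|,|w_B|\le20\tau$.

The optimality condition is
$$\nabla J_S(w)+\Lambda a_0+\Lambda'\bar\phi+\sum_j\nu_jq_{U_j}\phi_j=0,\qquad\nu_j\ge0,\tag7$$
with complementary slackness. Put $\gamma=-\ell'(0)\in\{\frac12,2\}$ and $\kappa=\Lambda\bar z_0-\Lambda'$. The $e_B$ and $e_A$ coordinates of (7) read
$$\kappa=-\ell'(-w_B)+2\lambda w_B/q_B,\qquad\Lambda-\kappa=-\ell'(w_A)-2\lambda w_A/q_A.$$
Since $\bar z_0=\frac12+o(1)$, we obtain
$$\kappa=\gamma+O(\tau),\qquad\Lambda=2\gamma+O(\tau),\qquad\Lambda'=O(\tau)+o(1).\tag8$$

The remaining coordinates of (7) say that $v$ is the projection onto $\mathcal C$ of
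$$\frac1{2\lambda}\sum_{W\text{ small}}q_W\big(\kappa-\ell'(\langle v,\phi_W\rangle)\big)\phi_W=s\Big(h+tp_0+\sum_j\delta^{2j}\frac{M_j(q_{V_j}-q_{U_j})}{q_D}\,c_j+e\Big),$$
where
$$s=\frac{(\kappa+\gamma)\eta q_D}{2\lambda\sqrt N}>0.$$
The error $e$ comes from the probe and from replacing $\ell'$ by $-\gamma$. Both contribute terms of order $\eta^2$ to the sum, so $\|e\|\le\eta N^{O(\log N)}$.

By Step 1 and the choice of $\eta$, Lemma 5.1 applies to $v/s$. It gives
$$|p_k(v)/s-T^k(t)|\le1/4.\tag9$$
Comparing its multipliers with those in (7) also gives
$$\nu_j=\frac{(\kappa+\gamma)q_Du_j}{M_jq_{U_j}}\le0.12\,\gamma\,(3/4)^j.$$

**Step 3: $w$ solves (Stable-Fair).** By (6), $w$ is feasible, and the constraints for $a_0$, $a_+$ and $a_-$ are tight at $+\tau$. So is the constraint for $a_j$ whenever $\nu_j>0$.

Put $\Lambda''=\Lambda'+\sum_j\nu_jq_{U_j}$. By (8) and $q_{U_j}\le1/100$, we have $|\Lambda''|\le\gamma/100$ when $\tau_0$ is small and $N$ is large. By (6), for a suitable choice of sign,
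$$\Lambda''\bar\phi=\nu_\pm(a_\pm-a_0),\qquad0\le\nu_\pm\le\gamma/10.$$
Equation (7) becomes
$$\nabla J_S(w)+\Big(\Lambda-\nu_\pm-\sum_j\nu_j\Big)a_0+\nu_\pm a_\pm+\sum_j\nu_ja_j=0.$$
The coefficient of $a_0$ is positive, by (8) and $\sum_j\nu_j\le0.36\gamma$. These are the optimality conditions of (Stable-Fair).

**Step 4: count label changes.** The possible values of $t$ form a grid of spacing at most $18/\sqrt N$. Each extremum of $T^k$ therefore has a neighboring grid point in $[-1,1]$ at which $T^k$ is within $1/4$ of the extreme value.

By (9), the probe's score $\eta^2p_k(v)$ alternates in sign at these $2^k+1$ points. Its size there is at least $\eta^2s/2$, which exceeds $N^{-C_0\log N}$ for large $C_0$. So, for every $\theta\in[-\varepsilon,\varepsilon]$, there are at least $2^k$ integers $y$ with $|y|\le\sqrt n$ such that the probe receives different labels at $Y=y-1$ and $Y=y+1$.

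The other $n-1$ signs sum to any given such $y$ with probability at least $c/\sqrt N$. The remaining requirements have constant probability: the first sample and its replacement are drivers of opposite signs, the events of Step 1 hold, and $X$ is the probe. Hence $\beta_N(\varepsilon)\ge c\,2^k/\sqrt N$. ∎

## 6 Conclusion and future directions

Up to logarithmic factors, each covariance constraint doubles the worst-case prediction instability of regularized fair classification, until that instability becomes constant. A nearly optimal interior point avoids the exponential growth.

Our hard instances have very small scores and strongly overlapping attributes, and we make no claim about typical datasets. Two questions remain open here. The first is the exact rate for $\lambda$ below $N^{-1/3}$. The second is whether the random threshold can be removed for empirical constraints, since Theorem 3.6 uses an external one.

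## References

1. F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.
2. A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
3. O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
4. L. Devroye and T. Wagner. Distribution-free performance bounds for potential function rules. *IEEE Trans. Inf. Theory*, 1979.
5. C. Earle and R. Hamilton. A fixed point theorem for holomorphic mappings. *Proc. Sympos. Pure Math.*, 1970.
6. S. Friedler et al. A comparative study of fairness-enhancing interventions in machine learning. *FAT\**, 2019.
7. B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 2012.
8. C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica*, 1994.
9. L. Huang and N. K. Vishnoi. Stable and fair classification. arXiv:1902.07823.
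10. D. Kane. The correct exponent for the Gotsman–Linial conjecture. arXiv:1210.1283.
11. N. Krco, T. Laugel, V. Grari, J.-M. Loubes and M. Detyniecki. When mitigating bias is unfair: multiplicity and arbitrariness in algorithmic group fairness. arXiv:2302.07185.
12. J. Li, D. Reichman, R. Williams and T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910.
13. C. Long, H. Hsu, W. Alghamdi and F. Calmon. Individual arbitrariness and group fairness. *NeurIPS*, 2023.
14. J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.
15. O. Nachum and H. Jiang. Group-based fair learning leads to counter-intuitive predictions. arXiv:1910.02097.
16. Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
17. OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.
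18. J. Soloff, R. F. Barber and R. Willett. Building a stable classifier with the inflated argmax. arXiv:2405.14064.
19. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
20. X. Xie and H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Comput.*, 2003.
21. M. B. Zafar, I. Valera, M. Gomez Rodriguez and K. Gummadi. Fairness constraints: mechanisms for fair classification. *AISTATS*, 2017.

## A Proof of Theorem 3.5

List the $2m$ vectors $\pm a_j$ as $a_l$. Let $s_l=\tau-\langle a_l,w\rangle>0$ be the slacks at the minimizer $w$ of (Barrier). The barrier is nonnegative and vanishes at $0$, so $\|w\|\le\lambda^{-1/2}$. Stationarity reads
$$\nabla J(w)=-\sum_l(\mu/s_l)a_l.$$
Weak duality with the multipliers $\mu/s_l$ bounds the optimality gap by $2m\mu$. Pairing the equation with $w$, as in (4), gives $\sum_l\mu/s_l\le(1+2m\mu)/\tau\le2/\tau$.

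Use Section 4.1 with $n=\min\{N,\lfloor c\mu^2\tau^2\lambda N^2/\log N\rfloor\}$. We may assume $n\ge1$, which implies $m\le N$. Then $\alpha\le c_1\mu\tau\sqrt\lambda$ for a small constant $c_1$.

Let $F_\xi$ be the barrier objective. Let $w_0$ minimize $F_0$, with slacks $s_l$. Put $H=\nabla^2F_0(w_0)$, $\rho=\sqrt\mu/32$ and
$$\Psi(\zeta,\Delta)=\Delta-H^{-1}\nabla F_{\zeta\xi}(w_0+\Delta).$$

Let $\xi$ be good, $|\zeta|<2$ and $\|\Delta\|_H<\rho$. The slacks at $(\zeta\xi,w_0+\Delta)$ are $s_l(1-x_l-y_l)$, where
$$x_l=\frac{\langle a_l(0),\Delta\rangle}{s_l},\qquad y_l=\frac{\langle a_l(\zeta\xi)-a_l(0),w_0+\Delta\rangle}{s_l}.$$
We have $\|x\|_2\le\rho/\sqrt\mu=1/32$ and $\|y\|_1\le4c_1$. Since $\nabla F_0(w_0)=0$,
$$\begin{aligned}-H\Psi={}&R(\Delta)+\zeta\nabla D_\xi(w_0+\Delta)\\&+\sum_l\frac\mu{s_l}\Big(\frac1{1-x_l-y_l}-1-x_l\Big)a_l(0)+\sum_l\frac\mu{s_l}\,\frac{a_l(\zeta\xi)-a_l(0)}{1-x_l-y_l}.\end{aligned}$$

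We bound the four terms in the norm $\|\cdot\|_*$.

- By (3), the first two are at most $\rho/32$ and $2c_1\sqrt\mu$.
- Since $H\succeq\mu\sum_la_l(0)a_l(0)^\top/s_l^2$, the third is at most $\sqrt\mu\,(3\|x\|_2^2+2\|y\|_1)$.
- The fourth is at most $4\alpha/(\tau\sqrt\lambda)\le4c_1\sqrt\mu$.

The total is at most $\rho/8+O(c_1)\rho\le\rho/4$, so Lemma 4.3 applies. The point $w_0+\Delta(1)$ is real, strictly feasible and stationary, and hence it minimizes $F_\xi$.

The map $\Psi$ depends on $(\zeta,\xi)$ only through $\zeta\xi$. By the analytic implicit function theorem at $0$, each $\Delta_k$ is a homogeneous polynomial of degree $k$ in $\xi$. Now (2) applies with $L=1$ and $d=O(\log(N/\varepsilon))$. ∎

## B Proof of Theorem 3.6

For a small $r\in(0,1)$, the Gaussian kernel provides unit vectors $g_0,\dots,g_{N+1}$ with $\langle g_i,g_j\rangle=r^{(i-j)^2}$. All labels are $+1$. The types are as follows.

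- Type $0$ has probability $1/4$ and feature $(2/5,\,g_0/N)$.
- Each type $j\in[N]$ has probability $1/(4N)$ and feature $(4/5,\,g_j/N)$.
- The probe has probability $1/2$ and feature $(0,\,\eta g_{N+1})$.

Write $w=(w_0,v)$. The vector $a=(4\tau/5,0)$ imposes the constraint $|w_0|\le5/4$.

First let $\eta=0$, and consider a training set whose frequencies satisfy $q_0\ge1/8$. Set $w_0=5/4$ and optimize over $v$. Then $\|v\|=O(1)$, so
$$\partial J_S/\partial w_0=-0.4q_0+2.5\lambda+o(1)<0.$$
Hence this point is the constrained minimizer.

The vector $v$ is the ridge regression solution for target $1/2$ on type $0$ and target $0$ on the types in $[N]$. Let $K$ be the Gram matrix of the vectors $g_j$, $0\le j\le N$, whose types are present. Then $v=\sum_j\alpha_jg_j$, where
$$\big(K+\operatorname{diag}(\lambda N^2/q_j)\big)\alpha=(N/2)e_0.$$

Expand the inverse around its diagonal. This writes $\langle v,g_{N+1}\rangle$ as a sum over walks from $0$ to $N+1$ through the types present. A walk contributes a positive constant, a factor $-1$ for each intermediate vertex, and a factor $r^{(i-j)^2}$ for each step $i\to j$.

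Every walk crosses all the gaps between consecutive present types. So the unique walk of lowest order in $r$ visits all those types in increasing order. For small $r$, the sign of $\langle v,g_{N+1}\rangle$ is therefore $(-1)^L$, where $L$ is the number of distinct types from $[N]$ in the sample. There are finitely many training sets, so one value of $r$ works for all of them. By continuity, the probe's score has this sign for all sufficiently small $\eta>0$.

With probability at least $\frac14\cdot\frac34\cdot\frac34$, the replaced sample is the only one of its type in $[N]$, and its replacement has a type outside $[N]$. In that case $L$ decreases by one. Hence $\beta_N(0)\ge9/128-o(1)\ge1/16$. ∎

## C Proof of Fact 4.1

This result is due to [17], and we claim no credit for the argument.

After adding a small positive constant, we may assume that $p$ has no zero on the cube. Use the inner product $\langle f,g\rangle=\sum_\xi|p(\xi)|f(\xi)g(\xi)$. Let $\Pi_k$ project onto the polynomials of degree at most $k$ that are orthogonal to all those of lower degree. Its rank is $\binom nk$.

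Write $M=\sum_k(k-n/2)\Pi_k$ in the basis of normalized point masses. The *mass* of a set of matrix entries is $2^{-n}$ times the sum of their squares. Let $m_r$ be the mass of the entries of $M$ at Hamming distance $r$. Then $\sum_rm_r=n/4$.

Multiplication $X_j$ by $\xi_j$ is symmetric and raises degrees by at most one, so it is block tridiagonal. Thus $e^{itM}X_je^{-itM}$ is a trigonometric polynomial of degree one and norm one. Bernstein's inequality gives $\|MX_j-X_jM\|\le1$. Consequently, the entries of $M$ on edges have size at most $1/2$, and $\sum_rrm_r\le n/4$. It follows that $m_1\ge n/4-2m_0$.

Let $U$ be multiplication by $\operatorname{sgn}(p)\prod_j\xi_j$. Since parity is orthogonal to all polynomials of degree below $n$ under the uniform measure, $\Pi_kU\Pi_l=0$ when $k+l<n-d$. Choose $(a,b)=(k-n/2,\,n/2-l)$ with probability $2^{-n}\|\Pi_kU\Pi_l\|_F^2$. Both $a$ and $b$ are centered binomial variables, and $b-a\le d$.

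The variable $G=b|b|-a|a|$ has mean zero. It satisfies $G\le d(|a|+|b|)$ and $(a-b)^2\le2|G|$. Hence the total mass of $MU+UM$ is
$$\mathbb E(a-b)^2\le4\,\mathbb EG_+\le4d\sqrt n.$$

On the diagonal, and on edges where the PTF changes, the entries of $MU+UM$ are $\pm2$ times those of $M$. If $m'$ is the mass of $M$ on these edges, then $m_0+m'\le d\sqrt n$. Let $q$ be the fraction of such edges. Then
$$n/4-2m_0\le m_1\le(1-q)n/4+m',$$
which gives $q\le8d/\sqrt n$. ∎
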